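# Near-Optimal Per-Slot Resource Allocation in Reconfigurable Intelligent Surface Assisted Hybrid Networks via Sequential Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies Internet-of-Things (IoT) devices that borrow idle reconfigurable intelligent surfaces (RISs) from a cellular network without exchanging messages. The question is how many RISs a device must sense to approach the sum rate of a controller that sees every RIS and reassigns them in every slot. Suppose that the mean rates are known and the RISs are idle independently, with known probabilities at least $p$. We prove that sensing $\exp(\log^{O(1)}(1/(p\varepsilon)))$ RISs sequentially gives a collision-free allocation that loses at most $\varepsilon$ per device, for every topology and network size. If the sensed RISs must be chosen in advance, then $\exp(\varepsilon^{-\Omega(1)})$ are necessary. The upper bound follows from a local computation algorithm for weighted bipartite matching with independent inputs. Its query complexity is quasi-polynomial in $1/\varepsilon$, whereas the best existing bounds are exponential.

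## I. Introduction

An RIS deployed for cellular users is idle in some time slots, and a nearby IoT device can then use it to raise its data rate. Tong, Zhang, Fu, Leshem and Han [1] formulate the resulting allocation problem slot by slot, so that the optimal assignment depends on which RISs are idle. Their E2Boost algorithm learns a different object: one target RIS per device, with the direct link as a fallback. They note the gap between these two benchmarks and measure regret against the second.

Learning cannot remove this gap. A single device with many equally good RISs almost always has an idle one, while its target is idle only with probability $p$. The natural remedy is to sense more RISs. However, a device that moves may displace a second device, which may displace a third, and none of them can announce a move. We therefore ask: *how much sensing can replace the central controller?*

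The wireless literature treats neighboring questions. Ref. [2] learns a separate assignment for each context, but all devices observe the context. Ref. [3] optimizes random sensing orders for contending users. Neither bounds the sensing needed to approach the per-slot optimum.

The closest results concern local computation algorithms (LCAs), in which each vertex finds its partner in a common matching from a few queries. On unweighted bipartite graphs of degree $\Delta$, Cohen and Roghani [4] obtain a $(1-\varepsilon)$-approximation with $(2\Delta)^{O(1/\varepsilon)}$ queries. This matches the lower bound of Behnezhad, Roghani and Rubinstein [5] for unknown graphs, which holds even with additive error. Average-case LCAs have been studied on particular random graph models [6]. For known graphs with independent failures, Behnezhad [7] and Ahmadian, Cohen and Roghani [8] show that polynomially many edges per vertex preserve a near-maximum matching. However, that matching is still computed centrally.

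In this paper, we show that a known product distribution removes the exponential dependence on $1/\varepsilon$ on every bipartite graph. The main contributions are as follows.

- We give an LCA with $\exp(\log^{O(1)}(\Delta/\varepsilon))$ queries for maximum closure and for weighted bipartite matching with independent inputs. The expected error is $\varepsilon$ per vertex.
- We deduce a quasi-polynomial sensing budget for the RIS network, with no assumption on its size or degrees.
- We prove that parallel sensing needs an exponential budget. Hence no method that collects a fixed neighborhood can attain the upper bound. A different limitation of non-adaptive LCAs, in terms of $\Delta$ on unknown graphs, appears in [9].

Sections II and III give the model and the problem. Section IV introduces a closure framework, and Section V presents the algorithm and the upper bounds. Section VI gives the lower bounds, and Section VII concludes.

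## II. System Model

### A. RIS States and Achievable Rates

There are $N$ devices and $K$ RISs. In a given slot, $\vartheta_k=1$ if RIS $k$ is idle and $\vartheta_k=0$ otherwise. The states are independent, with $\Pr(\vartheta_k=1)\ge p$.

On each link, a device uses the spreading factor with the largest mean throughput. Let $w_{n,k}\in[0,1]$ be the mean throughput that device $n$ gains over its direct link by using RIS $k$, in units of the largest data rate. Negative gains are replaced by zero. The device receives this gain if RIS $k$ is idle and no other device chooses it.

### B. Sensing Model

The devices know the gains and the idle probabilities, and they share random seeds. Each device senses at most $d$ RISs without error. It then chooses its direct link or an RIS that it found idle. Devices observe nothing about one another.

Sensing is *sequential* if the next RIS may depend on the states already seen. It is *parallel* if the sensed set depends only on the seeds.

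## III. Problem Formulation

Let $\mathrm{OPT}(\vartheta)$ be the maximum weight of a matching between devices and idle RISs. Up to the direct-link rates, this is the per-slot optimum of [1], with one device per RIS. The loss of a policy is

$$
\frac1N\,\mathbb E\big[\mathrm{OPT}(\vartheta)-\text{total gain of the policy}\big].
$$

Let $\mathcal L_{\rm seq}(d,p)$ be the supremum, over all networks, of the smallest loss achievable by sequential sensing. Define $\mathcal L_{\rm par}(d,p)$ in the same way for parallel sensing. The goal is to determine how fast these quantities decay with $d$. Only sensing is counted, and computation is unrestricted.

## IV. Closure-Based Resource Allocation Framework

### A. Views

Let $x$ be a finite vector of independent inputs with known laws on finite sets. A *view* is an adaptive procedure that reads some inputs, and its *cost* is its maximum number of reads. We identify a view with the $\sigma$-field generated by its answers and the public seeds. Every randomized step below uses fresh seeds.

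Given a view, the unread inputs keep their product law. Hence any posterior mean can be computed without further reads, and two views that have read the same inputs compute the same value.

A family of variables is *$d$-local* if each member is determined by a view of cost $d$. An operation has *overhead* $Q$ if it turns $d$-local data into $Qd$-local data.

### B. The Closure Problem

A *closure instance of degree $\Delta\ge2$* is a digraph $(V,A)$ on $m$ vertices with weights $b_v(x)\in[-1,1]$, subject to two conditions:

- Each vertex has at most $\Delta$ arcs, which are all incoming or all outgoing.
- Each weight depends on at most $\Delta$ inputs, and each input affects at most $\Delta$ weights.

A vector $\chi\in\{0,1\}^V$ is *closed* if $\chi_u\le\chi_v$ for every arc $(u,v)$. The aim is to maximize $b\cdot\chi$ over closed vectors [10].

Let $f$ be the isotonic regression of $b$, i.e., its Euclidean projection onto $\{f:f_u\le f_v\text{ for }(u,v)\in A\}$. Write $\operatorname{div}$ for outflow minus inflow. The optimality conditions give a flow $y^*$ with

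$$
f=b-\operatorname{div}y^*,\qquad 0\le y^*\le2,\qquad y^*_{uv}>0\Rightarrow f_u=f_v. \tag{1}
$$

The upper bound holds because $|f_v|\le1$ and all arcs at a vertex point the same way. By (1), the closed vector $\chi^\alpha=\mathbb 1\{f>\alpha\}$ satisfies

$$
(b-\alpha)\cdot\chi^\alpha=\sum_v(f_v-\alpha)_+=\max_{\chi\text{ closed}}(b-\alpha)\cdot\chi. \tag{2}
$$

Moreover, for two weight vectors,

$$
\|f-f'\|_1\le\|b-b'\|_1. \tag{3}
$$

To see this, subtract the two instances of (1) and pair the result with $\operatorname{sgn}(f-f')$. Every arc contributes a nonpositive term.

Fix $\varepsilon\in(0,1/2]$ and a large absolute constant $C_0$. Set

$$
\ell=\lceil C_0\ln(\Delta/\varepsilon)\rceil,\qquad \eta=e^{-\ell},\qquad \nu=\sqrt\eta\,m.
$$

By Markov's inequality for a uniform threshold, there is $\alpha_1\in[0,\varepsilon]$ such that, with $\alpha_2=\alpha_1+\varepsilon^2/10$,

$$
\mathbb E\#\{v:\alpha_1<f_v\le\alpha_2\}\le0.4\varepsilon m,\qquad
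\mathbb E\#\{v:\alpha_j<f_v\le\alpha_j+\eta^4\}\le4\eta^4m/\varepsilon \tag{4}
$$

for $j=1,2$. Below, $\alpha$ is one of these two thresholds and $\chi=\chi^\alpha$.

### C. Plans and Their Performance Metric

A *plan* consists of a flow $y\in[0,2]^A$ and nonnegative vectors $r^\pm,\beta^\pm$ on $V$ such that

$$
r^+-r^-=b-\alpha+\beta^+-\beta^--\operatorname{div}y. \tag{5}
$$

Here $r^+$ is unused supply and $r^-$ is unmet demand. The *loans* $\beta^+$ and $\beta^-$ are artificial supply and demand. They should be placed where $\chi=1$ and $\chi=0$, respectively. Define

$$
S=\mathbb E\sum_{(u,v)\in A}y_{uv}(\chi_v-\chi_u),\quad
R^+=\mathbb E[r^+\cdot(1-\chi)],\quad R^-=\mathbb E[r^-\cdot\chi].
$$

Define the *loan errors* $B^\pm$ like $R^\pm$, with $\beta^\pm$ in place of $r^\pm$. Put

$$
W=S+R^++R^--B^+-B^-,\qquad \Phi=W+2(B^++B^-).
$$

Two operations change a plan.

*Issuing a loan* adds the same amount to $r_v^+$ and $\beta_v^+$ (a source loan), or to $r_v^-$ and $\beta_v^-$ (a sink loan). It leaves $S$ and $W$ unchanged.

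*Augmenting* sends flow along weighted walks, which may have length zero and may use arcs in either direction. The walks must be *feasible*: weight at most $r_v^+$ starts at $v$, weight at most $r_v^-$ ends there, and each arc $e$ carries at most $2-y_e$ forward and $y_e$ backward. A unit sent from $u$ to $v$ changes the quantities inside $S,R^+,R^-$ by $\chi_v-\chi_u$, $\chi_u-1$ and $-\chi_v$. Therefore,

$$
W\text{ falls by the expected weight sent, and neither }S+R^+\text{ nor }S+R^-\text{ increases.} \tag{6}
$$

## V. Split-and-Merge Algorithm

### A. The Algorithm

The algorithm repeatedly replaces its loans by more accurate ones.

> **Algorithm 1.** Start with $y=0$, $\beta^\pm=0$ and $r^\pm=(b-\alpha)_\pm$. Repeat for $\ell$ epochs:
>
> 1. Recall the sink loans: set $r^+\leftarrow r^++\beta^-$ and $\beta^-\leftarrow0$. Run *Route*.
> 2. Recall the source loans: set $r^-\leftarrow r^-+\beta^+$ and $\beta^+\leftarrow0$. Run *Route*.
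>
> *Route:* Cancel $\min(r_v^+,r_v^-)$ at each vertex by a walk of length zero. If $W<2\nu$, stop. Otherwise apply Lemma 2 and repeat.

The stopping rules involve only expectations, so they can be evaluated before any input is read.

The difficulty is to augment along long paths without searching large neighborhoods. We start from paths that may depend on all inputs and use their posterior means. These means are consistent within a group of arcs that shares its information. It remains to find small groups whose boundaries the paths seldom cross.

A *reference family* is a feasible family of weighted simple paths, with total weight at most $2\Delta$ through each vertex. It need not be local. Partition $A$ into *clusters* of at most $Z$ arcs. The partition is local if each arc can list its cluster.

A *turn* at $v$ is an ordered pair of arcs at $v$, where a dummy arc stands for the start or the end of a path. A turn is a *port* unless it consists of two real arcs of one cluster. Let $Y_\tau$ be the weight of the reference paths taking turn $\tau$ if $\tau$ is a port, and zero otherwise. The *crossing weight* is $X=\mathbb E\sum_\tau Y_\tau\le2\Delta m$.

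**Lemma 1.** *Consider a local plan with $W\ge\nu$, a local partition with $Z\le e^{\ell^3}$, and a reference family of expected weight at most $W$ with $X\ge\ell^{17}W$. With overhead $e^{O(\ell^{42})}$, one can issue loans of error at most $2\ell^{-3}S+2\Delta\eta m$ and form new clusters of size at most $e^{\ell^2}Z$. For the new plan and partition, some reference family has crossing weight at most $X/2$, and its expected weight is smaller by between $0$ and $\Delta\eta m$.*

*Proof:* See Appendix A.

The proof first makes neighboring posteriors agree, by a martingale argument in the spirit of Aaronson [11]. It then splits each cluster by min-hashing [12] into cells on which $\chi$ is nearly constant. Independence prevents these cells from forming an expander; a qualitative analogue for Bernoulli actions is due to Chifan and Ioana [13]. The cells can therefore be merged using random-walk entropy [14] and correlated sampling [15].

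**Lemma 2.** *Suppose that a local plan has $\min(r^+,r^-)=0$ and $W\ge2\nu$. Then $W\le\Delta m$. With overhead $e^{O(\ell^{43})}$, one can issue loans of error at most $2\ell^{-2}S+2\ell\Delta\eta m$ and augment so that $W$ falls by at least half.*

*Proof:* See Appendix B.

### B. Upper Bounds on the Sensing Budget

**Theorem 1.** *For every closure instance of degree $\Delta$ and every $\varepsilon\in(0,1/2]$, there is a closed vector $\chi(x)$ whose weight is within $\varepsilon m$ of the maximum, and an $\exp(O(\log^{45}(\Delta/\varepsilon)))$-local binary vector $\hat\chi$ with $\mathbb E\|\hat\chi-\chi\|_1\le\varepsilon m$.*

*Proof:* See Appendix B.

**Theorem 2.** *Let $G$ be a known bipartite graph with $m$ vertices and degree at most $\Delta\ge2$. Suppose that each edge weight lies in $[0,1]$ and depends on one input, and that each input affects at most $\Delta$ edges. For every $\varepsilon\in(0,1/2]$, there is an $\exp(O(\log^{45}(\Delta/\varepsilon)))$-local matching whose expected weight is within $\varepsilon m$ of the expected maximum. It is a valid matching for all inputs and seeds.*

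*Proof:* See Appendix C.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $p\in(0,1]$ and $\varepsilon\in(0,1/2]$,*

$$
\mathcal L_{\rm seq}(d,p)\le\varepsilon\qquad\text{whenever}\qquad d\ge\exp\Big(C\log^{45}\frac1{p\varepsilon}\Big).
$$

*The policy never causes a collision.*

*Proof:* See Appendix D.

**Remark 1.** Theorem 2 covers independent edge failures on an arbitrary bipartite graph of degree $\Delta$. It does not contradict the $\Delta^{\Omega(1/\varepsilon)}$ bound of [5], where the graph itself is unknown. The bound of [4] needs no distribution and gives multiplicative error, but it is exponential in $1/\varepsilon$.

**Remark 2.** If the devices share estimates of the gains with entrywise error $\xi$, running the policy on the estimates adds at most $2\xi$ to the loss.

### C. Complexity and Feasibility

The seeds can be fixed by averaging, so deterministic policies suffice. The exponent 45 has not been optimized, and no efficient method of computing the posteriors is claimed. The theorems bound the information that a device needs; they do not give a practical protocol.

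## VI. Lower Bounds

**Theorem 4.** *For $p\in(0,1)$, $d\ge2$ and an absolute constant $c>0$,*

$$
\mathcal L_{\rm seq}(d,p)\ge\min\Big\{\frac12,\frac{1-p}{8pd}\Big\},\qquad
\mathcal L_{\rm par}(d,1/2)\ge\frac{c}{\log^7d}.
$$

*The second bound holds even if each device benefits from only three RISs and each RIS helps only two devices.*

*Proof:* See Appendix E.

**Remark 3.** At $p=1/2$, loss $\varepsilon$ requires a parallel budget of $\exp(\Omega(\varepsilon^{-1/7}))$, while a quasi-polynomial sequential budget suffices.

## VII. Conclusion and Discussion

This paper studied the gap between a fixed RIS assignment and the per-slot optimum. Sequential sensing reduces the gap to $\varepsilon$ per device with a quasi-polynomial budget that is independent of the network size, and parallel sensing cannot do so.

The bounds leave open whether a budget polynomial in $1/(p\varepsilon)$ suffices. Multiplicative error, noisy sensing and efficient computation also remain open.

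## Appendix A: Proof of Lemma 1

Set $t=\ell^2$, $\kappa=\ell^{-8}$ and $\delta=\ell^{-18}$. A *hop* is a move between two vertices of one cluster. In sums over turns, $v$ denotes the vertex of $\tau$.

### 1) Agreement

This step uses only $X\ge\nu$ and $Z\le e^{\ell^3}$. Let the view $\mathcal F_v^0$ determine the plan at $v$ and on its arcs, and list the clusters at $v$. Let $\mathcal F_v^{i+1}$ run $\mathcal F_u^i$ for every $u$ within $10t$ hops of $v$. Each increment has overhead $(2\Delta Z)^{O(t)}=e^{O(\ell^5)}$.

Put $\mu_\tau^i=\mathbb E[Y_\tau\mid\mathcal F_v^i]$ and $q_v^i=\mathbb E[\chi_v\mid\mathcal F_v^i]$. For each of the three martingales $h_v^i\in\{1,\ q_v^i+\eta,\ 1-q_v^i+\eta\}$, define

$$
U_i=\mathbb E\sum_\tau\mu_\tau^i\ln(\mu_\tau^i/h_v^i).
$$

The log-sum inequality and the bound $\mu_\tau^i\le2\Delta$ give

$$
X\ln\frac{X}{2(\Delta+1)^2m}\le U_i\le X\ln\frac{2\Delta}{\eta},
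$$

so $|U_i|=O(\ell X)$. The increment $U_{i+1}-U_i$ is the relative entropy between two measures of mass $X$, with densities $\mu^{i+1}$ and $\mu^ih^{i+1}/h^i$. By Pinsker's inequality,

$$
U_{i+1}-U_i\ge\frac1{2X}\Big(\mathbb E\sum_\tau\big|\mu_\tau^{i+1}-\mu_\tau^ih_v^{i+1}/h_v^i\big|\Big)^2.
$$

Hence, for some $i=O(\ell/\delta^2)$, all three expectations on the right are at most $\delta X/5$. Reaching this index has overhead $e^{O(\ell^{42})}$. Drop the superscript $i$, and write $\mathcal F_v'=\mathcal F_v^{i+1}$.

Let $\mathcal G$ be a view between $\mathcal F_v$ and $\mathcal F_v'$, possibly depending on $\tau$. Mark its posteriors by a superscript, and put

$$
\varrho_v^{\mathcal G}=|q_v^{\mathcal G}-q_v|\Big(\frac1{q_v+\eta}+\frac1{1-q_v+\eta}\Big).
$$

The triangle inequality and Jensen's inequality give

$$
\mathbb E\sum_\tau\big(|\mu_\tau^{\mathcal G}-\mu_\tau|+\mu_\tau\varrho_v^{\mathcal G}\big)\le\delta X. \tag{7}
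$$

The *cluster view* of an arc runs $\mathcal F_u$ for all vertices $u$ of its cluster $C$. It lies between $\mathcal F_v$ and $\mathcal F_v'$ for both endpoints $v$. All arcs of $C$ obtain the same posterior, which we mark by $C$.

### 2) Loans

Call $v$ *decided* if $q_v\notin[\eta,1-\eta]$. Give it a loan of size $2\Delta$, which is a sink loan if $q_v<\eta$ and a source loan otherwise. The total error is at most $2\Delta\eta m$.

For an arc $e=(u,v)$ of $C$, we have $q_u^C\le q_v^C$. Define

$$
L_e^-=\ln\frac{q_v^C+\eta}{q_u^C+\eta},\qquad
L_e^+=\ln\frac{1-q_u^C+\eta}{1-q_v^C+\eta},\qquad L_e=L_e^-+L_e^+.
$$

With probability $\ell^{-3}L_e^-$, issue a sink loan of size $y_e$ at $u$. With probability $\ell^{-3}L_e^+$, issue a source loan of size $y_e$ at $v$. These choices are independent. Both $q_u^CL_e^-$ and $(1-q_v^C)L_e^+$ are at most $q_v^C-q_u^C$, so the total error is at most $2\ell^{-3}S$.

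Along each reference path, list in order its start, the loans at its decided vertices and on the arcs that it traverses backward, and its end. Label the start and the source loans 1. Label the end and the sink loans 0. Some label 1 is followed immediately by a label 0. Replace the path by the subpath between the first such pair. The new family is feasible, because the weight traversing $e$ backward is at most $y_e$, and the weight through a vertex is at most $2\Delta$. All interior vertices of the subpaths are undecided.

Discard a subpath if the sum of $L_e$ over its backward arcs, apart from its first and last arcs, exceeds $\ell^4$. From a given position on an original path, consider the shortest stretch whose backward sum exceeds $\ell^4$. Its backward arcs receive no loan with probability at most $e^{-\ell}$. Summing over positions, the expected discarded weight is at most $2\eta|A|\le\Delta\eta m$.

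Note that $L_e=\lambda(q_v^C)-\lambda(q_u^C)$, where $\lambda(q)=\ln\frac{q+\eta}{1-q+\eta}$. Along a subpath, the forward sum minus the backward sum telescopes. It is at most $O(\ell)$ plus the jumps of $\lambda(q_v^C)$ at ports. We have $|\lambda(q_v^C)-\lambda(q_v)|=O(\ell)\min\{1,\varrho_v^C\}$. Conditioning on the cluster view and applying (7) gives

$$
\mathbb E\sum_\tau Y_\tau|\lambda(q_v^C)-\lambda(q_v)|=O(\ell\delta X)
$$

for the cluster on either side of the port. If $g_e$ is the weight of the retained subpaths on $e$, it follows that

$$
\mathbb E\sum_eg_eL_e=O(\ell^4W+\ell\delta X). \tag{8}
$$

### 3) Splitting

Add an atom of mass $\eta$ to the posterior probability space of $C$. Associate with each vertex $v$ of $C$ the sets $\{\chi_v=1\}$ and $\{\chi_v=0\}$, each enlarged by this atom. The min-hash of a set is the index of the first of a sequence of independent random points that falls in it. Two sets have the same min-hash with probability equal to the measure of their intersection divided by that of their union.

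Color $v$ by $\ell^{12}$ independent min-hashes of each of its two sets. The sets at the ends of an arc $e$ are nested, so these ends get different colors with probability at most $\ell^{12}L_e$.

Except with probability $(2Z)^2e^{-\kappa\ell^{12}}\le\eta$, all pairs of equal color have both intersection-to-union ratios at least $1-\kappa$. In the exceptional case, give all vertices of $C$ distinct colors. Then equal colors always imply

$$
\Pr\nolimits_C(\chi_u\ne\chi_v)\le2\kappa\min\{q_v^C+\eta,\ 1-q_v^C+\eta\}. \tag{9}
$$

A *cell* is a pair consisting of a cluster and a color.

For undecided $v$, put $\zeta_v=\chi_v/q_v-(1-\chi_v)/(1-q_v)$. If $q_u\le q_v$, then

$$
\mathbb E_C\Big|\frac{\chi_u}{q_u}-\frac{\chi_v}{q_v}\Big|
\le\frac{2\Pr_C(\chi_u\ne\chi_v)}{q_v}+\Big|\frac{q_u^C}{q_u}-\frac{q_v^C}{q_v}\Big|.
$$

The complements satisfy the symmetric bound. By (9), undecided vertices in one cell obey

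$$
\mathbb E_C|\zeta_u-\zeta_v|=O(\kappa+\varrho_u^C+\varrho_v^C). \tag{10}
$$

### 4) The cells do not expand

A port is *live* if it has two real arcs, its vertex is undecided, and $\mu_\tau>0$. It belongs to two cells, namely those of its vertex in its two clusters. From a live port, choose one of these cells uniformly, and then choose a live port of that cell with probability proportional to $\mu$. This defines a Markov kernel $P$ that is reversible with respect to $\mu$.

Write $\zeta_\tau=\zeta_v$, $\langle g,h\rangle=\mathbb E\sum_{\tau\text{ live}}\mu_\tau g_\tau h_\tau$ and $\|g\|=\langle1,|g|\rangle$. Then $\|\zeta\|=2\langle1,1\rangle$. The transition weights within a cell are determined by the cluster view, so (7) and (10) give $\|\zeta-P\zeta\|=O(\kappa X)$. Since $P$ is a contraction,

$$
\|\zeta-P^t\zeta\|=O(t\kappa X). \tag{11}
$$

If $|g_\tau|\le1$ and $g_\tau$ is determined by $\mathcal F_v'$, then (7) also gives

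$$
|\langle g,\zeta\rangle|\le2\delta X,\qquad |\langle g,|\zeta|-2\rangle|\le2\delta X. \tag{12}
$$

Split $P^t=P_L+P_H$, where $P_L$ keeps the entries that are at most $\eta^{20}$. Then $(P_L\zeta)_\tau=\sum_ua_{\tau u}(\chi_u-q_u)$, with

$$
0\le a_{\tau u}\le2\Delta^2\eta^{19},\qquad \sum_\tau\mu_\tau a_{\tau u}\le4\Delta/\eta. \tag{13}
$$

The second bound follows from stationarity and holds for every realization. The coefficients and the relevant $q_u$ are determined by the view $\mathcal G_\tau$ that runs all $\mathcal F_u$ within $t+1$ hops.

Let $\tilde\chi_u=\min\{1,(f_u-\alpha)_+/\eta^4\}$. By (4) and (13), replacing $\chi$ by $\tilde\chi$ changes $P_L\zeta$ by at most $\eta m$ in norm. Let $D_{ju}$ be the absolute change of $\tilde\chi_u$ when input $j$ is resampled. By (3), $\sum_uD_{ju}\le2\Delta\eta^{-4}$, and at most $\Delta m$ inputs matter. The Efron–Stein inequality on the unread inputs gives

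$$
\begin{aligned}
\mathbb E\sum_\tau\mu_\tau\operatorname{Var}\Big(\sum_ua_{\tau u}\tilde\chi_u\,\Big|\,\mathcal G_\tau\Big)
&\le\mathbb E\sum_{\tau,j}\mu_\tau\Big(\sum_ua_{\tau u}D_{ju}\Big)^2\\
&\le2\Delta^2\eta^{19}\cdot\frac{4\Delta}{\eta}\cdot(2\Delta\eta^{-4})^2\cdot\Delta m .
\end{aligned}
$$

By Cauchy–Schwarz, there are $\mathcal G_\tau$-measurable variables $\phi_\tau$ with $\|P_L\zeta-\phi\|\le2\eta m\le\delta X$.

Let a star denote the adjoint with respect to $\mu$. The functions $P_L^*\operatorname{sgn}\phi$ and $P_H^*1$ are bounded by 1 and determined by the views $\mathcal F_v'$. Thus (12) gives

$$
\|P_L\zeta\|\le\langle P_L^*\operatorname{sgn}\phi,\zeta\rangle+2\delta X\le4\delta X,\qquad
\|P_H\zeta\|\le2\langle1,P_H1\rangle+2\delta X.
$$

Combining these bounds with (11) and $\|\zeta\|=2\langle1,1\rangle$ yields

$$
\langle1,P_L1\rangle=O(\ell^{-6}X). \tag{14}
$$

### 5) Merging

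Let $H$ denote entropy, and put $H_s=\mathbb E\sum_{\tau\text{ live}}\mu_\tau H(P^s(\tau,\cdot))$. A row of $P^t$ has $e^{O(\ell^5)}$ nonzero entries. Its entries in $P_H$ contribute at most $20\ell$ to the entropy. If its entries in $P_L$ have mass $a$, they contribute at most $O(a\ell^5)+1$. By (14), $H_t=O(\ell X)$.

For a cell $c$, let $\pi_c$ be the law obtained by choosing a live port of $c$ proportionally to $\mu$ and then taking $s$ steps. If $\tau$ belongs to $c$ and $c'$, then $P^{s+1}(\tau,\cdot)=(\pi_c+\pi_{c'})/2$. Concavity of entropy and Pinsker's inequality give

$$
H_{s+1}-H_s\ge\frac12\,\mathbb E\sum_{\tau\text{ live}}\mu_\tau\,\mathrm{TV}(\pi_c,\pi_{c'})^2.
$$

In particular, $H_s$ is nondecreasing. Fix $s<t$ with $H_{s+1}-H_s=O(X/\ell)$. Draw a label from each $\pi_c$ by correlated sampling, under which two labels differ with probability at most twice the total variation distance [15]. By Cauchy–Schwarz, the live ports whose two labels differ have expected $\mu$-weight $O(X/\sqrt\ell)$.

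To limit the cluster sizes, put $\pi_z^*(c)=\frac12\sum_{\tau\in c}P^s(z,\tau)$. Cell $c$ rejects its label $z$ if $\pi_z^*(c)<e^{-\ell^2}$. Thus at most $e^{\ell^2}$ cells keep any one label. Reversibility gives $\frac12\mu(c)\pi_c(z)=\mu_z\pi_z^*(c)$, where $\mu(c)=\sum_{\tau\in c}\mu_\tau$. Also $H(\pi_z^*)\le H(P^s(z,\cdot))+\ln2$. By Markov's inequality, rejection affects ports of expected $\mu$-weight $O((H_s+X)/\ell^2)=O(X/\ell)$.

Give private labels to rejecting cells and to cells without live ports. Give each arc the label of the cell of its tail in its own cluster. The label classes are the new clusters. They have size at most $e^{\ell^2}Z$ and can be listed by the views $\mathcal F_v'$.

### 6) The new crossing weight

A new port on a retained subpath is of one of three kinds.

- It is an end of the subpath. These ports contribute at most $2W$.
- It contains an arc whose ends have different colors. By (8), these contribute $O(\ell^{16}W+\ell^{13}\delta X+\Delta\eta m)$.
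- It is a live old port whose cells have different labels. This event is determined by $\mathcal F_v'$, so by (7) these contribute $O(X/\sqrt\ell)+\delta X$.

Since $X\ge\ell^{17}W$ and $\ell$ is large, the sum is at most $X/2$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

### 1) Tracing a flow

Suppose that $z\in[-2,2]^A$ and a bounded number of source and sink amounts at each vertex are local. Let $I$ be the total absolute violation of flow conservation.

Orient each arc by the sign of $z$. Round all amounts down to multiples of $\eta$ and divide them into strands of weight $\eta$. At each vertex, pair incoming and source strands with outgoing and sink strands as far as possible, by a fixed rule. Follow each source strand for at most $1/\eta$ steps.

Rounding and unpaired strands lose at most $I+O(\Delta\eta m)$. The walks use disjoint strands, so those longer than $1/\eta$ have weight at most $2\eta|A|$. Hence all but $I+O(\Delta\eta m)$ of the source amount is routed to sinks, within the given amounts, with overhead $e^{O(\ell)}$.

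### 2) Proof of Lemma 2

Put $r=r^+-r^-$ and $r^*=f-\alpha+\beta^+-\beta^-$. Then $\operatorname{div}(y^*-y)=r-r^*$. Decompose $y^*-y$ into cycles and simple paths that follow its signs, and drop the cycles.

Keep weight $((r_v)_+-(r_v^*)_+)_+$ of the paths starting at each $v$. Then remove weight up to $((r_v^*)_+-(r_v)_+)_+$ from those ending at each $v$. What remains is a reference family of weight at least $\sum_v[(r_v)_+-(r_v^*)_+]$.

Pairing (5) with $\chi$ gives

$$
W=\mathbb E\Big[\sum_v(r_v^+-\beta_v^+)-(b-\alpha)\cdot\chi\Big].
$$

By (2), $\sum_v(r_v^*)_+\le(b-\alpha)\cdot\chi+\sum_v\beta_v^+$. The family therefore has expected weight at least $W$, which also shows that $W\le2|A|\le\Delta m$. Scale it to expected weight $W$.

Start with singleton clusters and apply Lemma 1 until $X<\ell^{17}W$. At most $\ell$ applications are needed, so $Z\le e^{\ell^3}$ throughout. Expected weight at least $0.9W$ remains, and hence $X\ge\nu$.

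Run the agreement step once more. Let $z_e$ be the posterior mean of the family's signed flow on $e$ under the cluster view. As source and sink amounts at $v$, take the posterior means under $\mathcal F_v$ of the weights starting and ending there. These amounts respect all capacities, because the capacities are determined by the same views.

The net flow from a vertex into a cluster is a signed sum of the variables $Y_\tau$. Hence (7) gives $\mathbb EI\le2\delta X\le2W/\ell$. Tracing produces feasible local walks of expected weight at least $W/2$. Augment along them and apply (6). ∎

### 3) Proof of Theorem 1

Consider an epoch that starts with potential $\Phi$. Let $E_1$ and $E_2$ be the errors of the loans issued in its two halves. Each call of Route applies Lemma 2 at most $\ell$ times.

Recalling the sink loans does not change $S+R^-$. By (6), $S\le\Phi+E_1$ throughout the first half. Thus $E_1\le2(\Phi+E_1)/\ell+2\ell^2\Delta\eta m$, which gives $E_1\le3\Phi/\ell+\nu$. This half ends with potential $\Phi_1\le2\nu+2(\Phi+E_1)$.

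The same argument with $S+R^+$ gives $E_2\le3\Phi_1/\ell+\nu$. All older loans have now been recalled, so the epoch ends with potential at most

$$
2\nu+2(E_1+E_2)=O(\Phi/\ell+\nu).
$$

Initially $\Phi\le3m$. Algorithm 1 therefore returns an $e^{O(\ell^{45})}$-local plan with $\Phi=O(\nu)$.

Run the algorithm for both thresholds. Denote the flows by $y^1,y^2$ and the target vectors by $\chi^1\ge\chi^2$. By (5), the divergence of $z=y^1-y^2$ at each vertex is $\varepsilon^2/10$ plus a signed sum of the eight quantities $r^\pm,\beta^\pm$ of the two plans. Treat these terms as sources or sinks according to their signs in this sum. Label each of the eight quantities 1 if its superscript is $+$, and 0 otherwise. The expected amount whose label disagrees with the target of its own plan is $O(\nu)$.

Trace $z$. Vertex $v$ follows a uniformly random part of its own source $\varepsilon^2/10$ and outputs the label of the sink reached. If that part is not routed, it outputs 0.

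Suppose that $\chi_v^2=1$. Along the walk, $\chi^2$ can fall only on an arc used backward, where $|z_e|\le y_e^2$. Such walks have expected weight at most the quantity $S$ of the second plan. The other walks end at a vertex with $\chi^1=\chi^2=1$.

Suppose that $\chi_v^1=0$. Then $\chi^1$ can rise only on an arc used forward, where $z_e\le y_e^1$. Such walks have expected weight at most the quantity $S$ of the first plan. The other walks end at a vertex with $\chi^1=\chi^2=0$.

The remaining vertices are counted in (4). Hence $\mathbb E\|\hat\chi-\chi^1\|_1\le0.4\varepsilon m+O(\nu/\varepsilon^2)\le\varepsilon m$. By (2), the weight of $\chi^1$ is within $\alpha_1m\le\varepsilon m$ of the maximum. ∎

## Appendix C: Proof of Theorem 2

It suffices to obtain error $O(\varepsilon m)$. Let $y^\circ$ maximize $\sum_e(w_ey_e-\varepsilon y_e^2/2)$ over fractional matchings. The dual problem is to minimize

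$$
D(u)=\sum_au_a+\frac1{2\varepsilon}\sum_{e=ab}(w_e-u_a-u_b)_+^2
$$

over prices $u\in[0,1]^m$. Put $y_e(u)=(w_e-u_a-u_b)_+/\varepsilon$. Strong concavity of the Lagrangian gives

$$
D(u)-\min D\ge\frac\varepsilon2\|y(u)-y^\circ\|_2^2. \tag{15}
$$

### 1) Reduction to closure

We use a threshold encoding, as in [16]. Let $J=\lceil2\Delta/\varepsilon^3\rceil$, and write $u_a=J^{-1}\sum_{i=1}^J\xi_{a,i}$ with binary $\xi_{a,i}$. Set

$$
\psi_e(s)=\frac{(w_e-s/J)_+^2}{2\varepsilon},\qquad c_{e,s}=\psi_e(s-2)-2\psi_e(s-1)+\psi_e(s).
$$

The numbers $c_{e,s}$ lie in $[0,1/(\varepsilon J^2)]$, are nonincreasing in $s$, and vanish for $s\ge J+2$. Define

$$
F(\xi)=\frac1J\sum_{a,i}\xi_{a,i}+\sum_{e=ab}\sum_{i,j=1}^Jc_{e,i+j}(1-\xi_{a,i})(1-\xi_{b,j}).
$$

If the ones precede the zeros at every vertex, telescoping gives $F(\xi)=D(u)$. Sorting the bits into this order cannot increase $F$. Therefore $F(\xi)\ge D(u)$ always, and rounding optimal prices upward gives $\min F\le\min D+m/J$.

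Put $\chi=1-\xi$ on one side of $G$ and $\chi=\xi$ on the other. Each product term becomes $c\chi_g(1-\chi_h)=c(\max\{\chi_g,\chi_h\}-\chi_h)$. Replace the maximum by a new variable $\chi_z$, with arcs $(g,z)$ and $(h,z)$. Minimizing $F$ is now a closure instance of degree $O(\Delta J^2)$ on $O(\Delta J^2m)$ vertices, with weights in $[-1,1]$.

Apply Theorem 1 with total error $m/J$. It gives prices $u$ with $D(u)\le\min D+2m/J$ and local prices $\hat u$ with $\mathbb E\|\hat u-u\|_1\le m/J^2$. By (15) and Cauchy–Schwarz, $\mathbb E\|y(\hat u)-y^\circ\|_1=O(\varepsilon m)$.

Divide each $y_e(\hat u)$ by the maximum of 1 and the loads at its two ends. This removes at most the total overload, which is at most $2\|y(\hat u)-y^\circ\|_1$. The result is a local fractional matching with expected loss $O(\varepsilon m)$.

### 2) Rounding

We use the degree-halving method of [17] and [4]. Let $\rho=\varepsilon/\Delta$. Round all values down to multiples of $2^{-j}$, where $j=\lceil\log_2(1/\rho)\rceil$.

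At each vertex, pair the edges whose values are odd multiples of $2^{-j}$, leaving at most one unpaired. This forms open trails and even closed trails. Mark each of their edges independently with probability $\rho$, and cut the trails at the marks. Subtract $2^{-j}$ on marked edges and on segments longer than $\rho^{-2}$. On every other segment, alternately add and subtract $2^{-j}$, choosing the alternation that does not lose weight.

The sum of a pair never increases. A vertex with an unpaired edge had load at most $1-2^{-j}$, so feasibility is preserved. An edge is marked or lies in a long segment with probability $O(\rho)$, so the expected loss is $O(2^{-j}\varepsilon m)$.

Repeat with $j-1,\dots,1$. The result is integral, and the total overhead is $\exp(O(\log^2(\Delta/\varepsilon)))$. ∎

## Appendix D: Proof of Theorem 3

We may assume that $\varepsilon$ is small, and it suffices to lose $O(\varepsilon N)$ in total. We reduce the network to bounded degree. The second step adapts the stability-to-covariance principle of [7], also used in [8], to weighted dual prices.

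### 1) Reducing the number of RISs

Let $\mathrm{val}(\mathcal A)$ be the optimum that uses only RISs in $\mathcal A$. Choose $\mathcal A$ to maximize $\mathbb E\,\mathrm{val}(\mathcal A)-\varepsilon p|\mathcal A|$. Then $|\mathcal A|\le N/(\varepsilon p)$.

Let $u_n$ be the decrease of $\mathrm{val}(\mathcal A)$ when device $n$ is removed. By Leonard's theorem [18], these marginal values are the device prices of an optimal dual solution. Adding $k\notin\mathcal A$ gains at least $\vartheta_k(w_{n,k}-u_n)_+$. By independence and the choice of $\mathcal A$, $\mathbb E(w_{n,k}-u_n)_+\le\varepsilon$.

Raising each $u_n$ to at least $\max_{k\notin\mathcal A}w_{n,k}$ gives a feasible dual solution for the whole network. Hence restricting to $\mathcal A$ loses at most $\varepsilon N$.

### 2) Reducing the degrees

Put $m=N+|\mathcal A|$ and $\gamma=\varepsilon^2p$, so that $\gamma m\le2\varepsilon N$. For an edge set $H$, let $D_H$ be the minimum of $\sum_a(u_a+\gamma u_a^2/2)$ over $u\ge0$ subject to $u_n+u_k\ge\vartheta_kw_{n,k}$ on $H$. The minimizer lies in $[0,1]^m$, and $D_H$ exceeds the matching optimum in $H$ by at most $\gamma m$.

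*Changing one state $\vartheta_k$ changes $u$ by $O(1/\gamma)$ in $\ell_1$.* The optimality conditions give multipliers $y\ge0$ on tight edges. Their load at $a$ is at most $1+\gamma u_a$, with equality if $u_a>0$. Compare the two solutions $(u,y)$ and $(u',y')$. Let $T$ consist of the devices with $u'>u$ and the RISs other than $k$ with $u'<u$. Positive $y'$-edges at devices of $T$ end in $T\cup\{k\}$, and positive $y$-edges at RISs of $T$ end in $T$. Adding the two resulting load inequalities gives $\gamma\sum_{a\in T}|u_a'-u_a|\le2$. Exchanging the solutions proves the claim.

Choose $H$ to maximize $\mathbb ED_H-\gamma^{15}|H|$. Then $|H|\le2m\gamma^{-15}$. For any pair $e=(n,k)$, put $\xi_e=(\vartheta_kw_{n,k}-u_n-u_k)_+$. By strong convexity, adding $e$ raises $D_H$ by at least $\gamma\xi_e^2/4$. Therefore,

$$
\mathbb E\xi_e^2\le4\gamma^{14}. \tag{16}
$$

Set $\tilde u_n=u_n$ and $\tilde u_k=u_k+1-\vartheta_k$, so that $\xi_e=(w_{n,k}-\tilde u_n-\tilde u_k)_+$. Choose quantiles $s_a$ with $\Pr(\tilde u_a<s_a)\le\gamma\le\Pr(\tilde u_a\le s_a)$. Let $g_a=\min\{1,(s_a+\gamma-\tilde u_a)_+/\gamma\}$. One state changes $g$ by $O(\gamma^{-2})$ in $\ell_1$. Expanding $g$ into martingale differences therefore gives

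$$
\sum_{a,b}|\operatorname{Cov}(g_a,g_b)|=O(m\gamma^{-4}).
$$

Call $e=(n,k)$ *risky* if $w_{n,k}>s_n+s_k+3\gamma$. For a risky edge, (16) gives $\mathbb E[g_ng_k]\le\Pr(\xi_e\ge\gamma)\le4\gamma^{12}$, whereas $\mathbb Eg_n\,\mathbb Eg_k\ge\gamma^2$. There are thus $O(m\gamma^{-6})$ risky edges. By (16), their violations $\xi_e$ have expected sum $O(\gamma m)$.

Every other edge satisfies $\xi_e\le3\gamma+\mathbb 1\{\tilde u_n<s_n\}+\mathbb 1\{\tilde u_k<s_k\}$. Summing $\vartheta_kw_{n,k}\le u_n+u_k+\xi_e$ over an optimal matching gives $\mathbb E\,\mathrm{val}(\mathcal A)\le\mathbb ED_H+O(\gamma m)$.

Delete the at most $4\gamma m$ vertices whose degree in $H$ exceeds $\gamma^{-16}$. Apply Theorem 2 with weights $\vartheta_kw_{n,k}$ and accuracy $\gamma$. Each device computes its partner, senses it, and uses it if it is idle. ∎

## Appendix E: Proof of Theorem 4

For each network, fix the seeds by averaging.

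### 1) Sequential sensing

Take $K=\lceil N/p\rceil$, with all gains equal to 1 and all idle probabilities equal to $p$. Then $\mathbb E\,\mathrm{OPT}=N-o(N)$. Put $a=\min\{1,(1-p)/(4pd)\}$.

Run the policy on states with idle probability $p(1-a)$. On average, at least $aN-1$ devices abstain or collide. Each such failure is fixed by the states sensed by at most two devices.

Now make each busy RIS idle independently, so as to restore idle probability $p$. Each state changes with probability at most $pa/(1-p)$. A failure therefore survives with probability at least $1-2dpa/(1-p)\ge1/2$. Letting $N\to\infty$ gives loss at least $a/2$.

### 2) Parallel sensing

Let $r=\lceil2\log_2d\rceil+r_0$ and $s=C_1r^2$, where $C_1$ and then $r_0$ are large integer constants. Take a 3-regular graph of girth greater than $2s+2$. Its vertices are the devices. Its edges are the RISs, each idle with probability $1/2$ and useful only to its two ends. A *light* device has gain $1/2$ on its three RISs, and every other device has gain 1.

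Until it exceeds $s$ vertices, an idle component is a critical branching tree. Such a tree reaches depth $r$ with probability $\Theta(1/r)$ and exceeds size $s$ with probability $O(s^{-1/2})$ [19]. It therefore reaches depth $r$ and has size at most $s$ with probability $\Omega(1/r)$.

Call an idle component *special* if it has at most $s$ vertices and exactly two light devices, at distance $r$. Choosing each device to be light with probability $1/s$ shows that some fixed choice gives $\Omega(N/r^5)$ special components in expectation. Fix this network.

By the girth condition, an edge is the last edge of at most one path of length $r$ from a given device. Hence at most $Nd2^{-r}$ special components, in expectation, have a light device that senses the last edge of its path to the other one. Excluding these leaves $\Omega(N/r^5)$.

A tree has one fewer RIS than it has devices. Call an idle component of size at most $s$ *bad* in either of two cases:

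- It has exactly two light devices, and neither chooses an incident RIS.
- It has exactly one light device, which chooses an incident RIS.

Every bad component loses at least $1/2$.

A remaining special component is either bad or has a light device that chooses an incident RIS. In the latter case, make the last edge of that device's path busy. Its action does not change, so its new component is bad. The change preserves probability, and each pair of a state and a bad component has at most $3s$ preimages. The expected total loss is therefore $\Omega(N/(r^5s))=\Omega(N/\log^7d)$. ∎
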